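\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{observation}{Observation}
\newcommand{\hl}{\hat{\ell}}
\newcommand{\PoA}{\mathrm{PoA}}

\title{Priority lanes for selfish routing with nonlinear latencies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider nonatomic routing games in which identical users may buy priority on each edge, while regular service stays free. Li, Skopalik, and Uetz showed that for linear latencies, one priority lane per edge, priced at marginal cost, makes every equilibrium optimal. We extend this guarantee to all continuous nondecreasing latencies by allowing a menu of lanes. One priority lane suffices for concave latencies, finitely many suffice for strictly increasing latencies, and countably many always suffice. A network with three edges shows that finitely many do not suffice in general. For the original model with one priority lane, we determine the worst-case price of anarchy under optimal fees exactly, for every class of continuous nondecreasing latencies that contains the constants. For polynomials of degree at most $d$ with nonnegative coefficients, we determine it for every number $K<d$ of priority lanes, and bound it by $1+O(4^{d-K}/d^2)$ for $K\ge d$.
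\end{abstract}

\section{Introduction}

Fast-track queues and premium data plans let users pay to be served ahead of others. Unlike a toll, such a fee can be declined. What an operator can charge is therefore limited by what priority is worth, and this depends on how many other users buy it. We ask how much congestion can be removed by voluntary fees when the operator cannot choose which equilibrium is played.

For mandatory tolls the answer is classical. Charging the marginal externality on each edge yields an optimal flow \cite{pigou,beckmann}. Without tolls, the price of anarchy (PoA) is $4/3$ for linear latencies \cite{rt} and $\Theta(d/\log d)$ for polynomials of degree $d$, and two parallel edges form a worst case \cite{roughgarden,correa}.

Li, Skopalik, and Uetz \cite{lsu} introduced routing games in which every edge has a free regular lane and one paid priority lane. Their main theorem states that, for linear latencies, marginal cost fees give a PoA of $1$. They leave nonlinear latencies open. Their paper is the closest to this one, and we use both its model and its approach to uniqueness through variational inequalities. Routing with priorities that are given rather than bought was studied earlier by Farzad, Olver, and Vetta \cite{fov}.

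The obstacle beyond the linear case is known from queueing theory. Priority may gain value as more users buy it, so that one fee supports several equilibria \cite[pp.~83--85]{hh}. Haviv and Winter \cite{hw} maximize the revenue of a single queue in its worst equilibrium. They note that the best flat fee is the smallest value that priority can have, and they improve on it with staggered personalized prices. If customers can instead bid any amount for priority \cite{gh}, they join a queue at the socially optimal rate, as Hassin \cite{hassin} showed. These ideas have counterparts below. Our setting differs in that users route through a network, all face the same posted fees, and the number of lanes is a resource to be counted.

\medskip
\noindent\textbf{Main Contributions}
\medskip

All results concern multicommodity networks with identical users and continuous, nonnegative, nondecreasing latencies. As in \cite{lsu}, the fees may depend on the instance.

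\begin{itemize}
\item We prove that priority lanes can make every equilibrium optimal in every such network (Theorem~\ref{thm:main}). This takes one priority lane per edge for concave latencies, which contains the theorem of \cite{lsu}. It takes finitely many for strictly increasing latencies, and countably many in general. Finitely many can fail on a network with one quadratic, one linear, and one constant edge (Theorem~\ref{thm:finite}).

\item For the model of \cite{lsu} with one priority lane, we find the best PoA that fees can guarantee for every class of latencies containing the constants (Theorem~\ref{thm:one}). This characterizes the classes for which it equals $1$. Among convex latencies, only linear ones qualify.

\item For polynomials of degree at most $d$ with nonnegative coefficients and $K<d$ priority lanes per edge, the best guarantee is exactly
\[
\Bigl(K+1-d\bigl(\tfrac{K+1}{d+1}\bigr)^{1+1/d}\Bigr)^{-1}.
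\]
For $K\ge d$ it is at most $1+1/(d^2\,4^{K-d+1}-1)$ (Theorem~\ref{thm:poly}).
\end{itemize}

The displayed expression is known from other problems. It gives the price of stability of approximate equilibria \cite{cks} and the efficiency of mandatory tolls capped at $K$ times the latency \cite{bss}. It also arises for partially altruistic users \cite{ck} and for coordination mechanisms with predictions \cite{ccsv}. What is new here is that $K$ voluntary lanes guarantee it in every equilibrium, and cannot guarantee more.

\section{The routing model with menus of priority lanes}

Let $G=(V,E)$ be a directed graph with finitely many commodities. Commodity $i$ routes a demand $r_i>0$ over the simple paths between its terminals. A feasible flow $f$ is a vector of path flows that meets the demands, and $f_e$ is the load it puts on edge $e$. Every edge has a \emph{latency function} $\hl_e:[0,\infty)\to[0,\infty)$, assumed throughout to be continuous and nondecreasing. The value $\hl_e(z)$ is the latency of a user with flow $z$ ahead of it. Omitting the index $e$, we write for $0\le p\le q$
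\begin{gather*}
A(p,q)=\int_0^1\hl\bigl(p+s(q-p)\bigr)\,ds,\qquad \ell(x)=A(0,x),\\
F(x)=x\ell(x)=\int_0^x\hl(z)\,dz,\qquad D(x)=\hl(x)-\ell(x).
\end{gather*}
Thus $A(p,q)$ is the average latency on $[p,q]$, and $D(x)$, which equals $x\ell'(x)$ for $x>0$, is the marginal externality. The cost of a flow is $C(f)=\sum_eF_e(f_e)$. Fees are transfers and do not enter $C$.

The function $A$ is continuous and nondecreasing in both arguments, and $\hl(p)\le A(p,q)\le\hl(q)$. Moreover,
\begin{equation}\label{eq:flat}
p\le y<q\ \text{ and }\ A(p,q)\le A(p,y)\quad\Longrightarrow\quad \hl\text{ is constant on }[p,q].
\end{equation}
Indeed, $A(p,q)$ is a weighted mean of $A(p,y)\le\hl(y)$ and $A(y,q)\ge\hl(y)$, with positive weight on the latter. So both averages must equal $\hl(y)$.

A \emph{menu} $\Omega$ is a set of nonnegative fees that contains $0$. Its positive elements are finitely many, or form a sequence decreasing to $0$. Each fee belongs to one lane, and lanes with higher fees are served first. The lane with fee $0$ is the \emph{regular lane}, the others are \emph{priority lanes}, and the one with the highest fee is the \emph{top lane}.

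A \emph{state} of an edge assigns a flow $z_\omega\ge0$ to each lane $\omega\in\Omega$, with finite \emph{load} $x=\sum_\omega z_\omega$. Lane $\omega$ then occupies the interval $[p,q]$ with $p=\sum_{\omega'>\omega}z_{\omega'}$ and $q=p+z_\omega$. Its \emph{perceived cost} is $\omega+A(p,q)$, also when $z_\omega=0$. Menus $\{0,\omega_e\}$ give the model of \cite{lsu}.\footnote{A priority lane with fee $0$ is merged with the regular lane. This changes nothing, since with two free lanes the users of an edge with load $x$ still perceive the cost $\ell(x)$ in equilibrium.}

An \emph{extended path} is a path together with a lane on each of its edges. Its perceived cost is the sum over these lanes. An \emph{extended flow} routes the demands over extended paths, and its \emph{total flow} is obtained by forgetting the lanes.

\begin{definition}
An extended flow is an equilibrium if each commodity uses only extended paths of minimum perceived cost. The PoA of an instance with given menus is the supremum of $C(f)/C(f^*)$ over the total flows $f$ of equilibria, where $f^*$ minimizes $C$ and $0/0=1$.
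\end{definition}

One lane at the marginal cost fee already fails for quadratic latencies.

\begin{example}\label{ex}
Take two parallel edges with $\hl_1(z)=3z^2$ and $\hl_2(z)=3$, and demand $\sqrt2$. The optimum sends one unit over the first edge and costs $3\sqrt2-2$. The marginal cost fee on this edge is $D_1(1)=2$. If all users take the regular lane of the first edge, both of its lanes have perceived cost $2$. This is an equilibrium of cost $2\sqrt2$, so the PoA exceeds $1.26$.
\end{example}

\subsection{Equilibria and stable states}

A state is \emph{stable} if every lane with positive flow has minimum perceived cost on its edge. We call this minimum $c$ the \emph{cost} of the state. Comparison with the regular lane shows that $c\le\hl(x)$ at load $x$.

A feasible flow $f$ is a \emph{shortest-path flow} for edge lengths $(c_e)$ if each commodity uses only shortest paths. It then satisfies the variational inequality
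\begin{equation}\label{eq:vi}
\sum_ec_e\,(f'_e-f_e)\ge0\qquad\text{for all feasible }f'.
\end{equation}
For continuous functions $\gamma_e$, any minimizer $f$ of $\sum_e\int_0^{f_e}\gamma_e(z)\,dz$ is a shortest-path flow for $(\gamma_e(f_e))$, since moving a little flow to a shorter path would otherwise lower the sum \cite{beckmann}. In particular, $f^*$ is a shortest-path flow for $(\hl_e(f^*_e))$.

\begin{observation}\label{obs}
A feasible flow $f$ is the total flow of an equilibrium if and only if there are stable states with loads $f_e$ and costs $c_e$ such that $f$ is a shortest-path flow for $(c_e)$.
\end{observation}

\begin{proof}
An extended path has minimum perceived cost exactly if it takes a cheapest lane on each edge and its underlying path is shortest for the costs of the cheapest lanes. This gives necessity. For sufficiency, split the flow of each path over the lanes independently on each edge, in the proportions given by the states.
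\end{proof}

For finite menus, equilibria exist by the fixed-point argument of \cite[Theorem~1]{lsu}, which needs only continuous perceived costs. All proofs below exhibit the equilibria that they need.

\subsection{A criterion for uniqueness}

We look for menus under which an edge cannot carry more than a target load $y$ at a low cost. For a fee $\omega$ other than the highest, let $\omega^+=\inf\{\omega'\in\Omega:\omega'>\omega\}$. In an infinite menu, $0^+=0$.

\begin{definition}
A menu $\Omega$ with highest fee $W$ \emph{secures} the load $y\ge0$ if $W\le D(y)$ and, for all $\omega\in\Omega\setminus\{W\}$ and all $p\in[0,y]$,
\begin{equation}\label{eq:secure}
A(p,y)-\ell(p)\ge W-\omega\qquad\text{or}\qquad A(p,y)-\hl(p)\ge\omega^+-\omega .
\end{equation}
\end{definition}

The condition says that users in a lane reaching from $p$ to $y$ are willing to upgrade, either to the top lane or to the next one.

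\begin{lemma}\label{lem:edge}
Let $\Omega$ secure $y$, and let $\gamma=\ell(y)+W$.
\begin{itemize}
\item[(a)] The state with load $y$ and all flow in the top lane is stable and has cost $\gamma$.
\item[(b)] If a stable state has load $x\ne y$ and cost $c$ with $(c-\gamma)(x-y)\le0$, then $c=\gamma$, and $\hl$ equals $\gamma$ between $x$ and $y$.
\end{itemize}
\end{lemma}

\begin{proof}
Note that $\gamma\le\hl(y)$. In the state of (a), the top lane costs $\gamma$ and every other lane costs at least $\hl(y)$. This proves (a).

For (b), first let $x<y$, so that $c\ge\gamma$. The top lane occupies some $[0,q]$ with $q<y$, and $\gamma\le c\le W+\ell(q)\le\gamma$. Hence $c=\gamma$ and $\ell(q)=\ell(y)$. By \eqref{eq:flat}, $\hl$ is constant on $[0,y]$. Then $W=D(y)=0$, and the constant is $\gamma$.

Now let $x>y$, so that $c\le\gamma$. Some lane $\omega$ occupies an interval $[p,q]$ with $p\le y<q$. This also holds for infinite menus, where the priority lanes fill consecutive intervals from $0$ and the regular lane fills the rest. The lane is used, so $c=\omega+A(p,q)$.

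We claim that $A(p,q)\le A(p,y)$. If $\omega=W$, then $p=0$ and the claim is just $c\le\gamma$. Otherwise all lanes with higher fees lie within $[0,p]$. The top lane therefore costs at most $W+\ell(p)$, and each lane $\omega'>\omega$ costs at most $\omega'+\hl(p)$. Stability gives
\[
A(p,q)\le\ell(p)+W-\omega\qquad\text{and}\qquad A(p,q)\le\hl(p)+\omega^+-\omega .
\]
By \eqref{eq:secure}, one of the right-hand sides is at most $A(p,y)$, which proves the claim.

By \eqref{eq:flat}, $\hl$ is constant on $[p,q]$. So $\gamma\ge c=\omega+\hl(y)\ge\omega+\gamma$. It follows that $\omega=0$ and $c=\gamma=\hl(y)$. The regular lane is served last, so $q=x$ and $\hl=\gamma$ on $[y,x]$.
\end{proof}

\begin{theorem}\label{thm:unique}
Let $g$ be a feasible flow. Suppose that the menu of each edge $e$ secures $g_e$ and has highest fee $W_e$, and that $g$ is a shortest-path flow for $\gamma_e=\ell_e(g_e)+W_e$. Then $g$ is the total flow of an equilibrium. The total flow $f$ of every equilibrium satisfies $C(f)=C(g)$, and $f_e=g_e$ whenever $\hl_e$ is strictly increasing.
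\end{theorem}

\begin{proof}
The first claim follows from Lemma~\ref{lem:edge}(a) and Observation~\ref{obs}. Let an equilibrium have total flow $f$ and edge costs $c_e$. Applying \eqref{eq:vi} to $f$ and to $g$ gives
\begin{equation}\label{eq:two}
\sum_ec_e(f_e-g_e)\le0\le\sum_e\gamma_e(f_e-g_e).
\end{equation}
Thus $\sum_e(c_e-\gamma_e)(f_e-g_e)\le0$. By Lemma~\ref{lem:edge}(b) no term of this sum is negative, so all terms vanish. By the same lemma, every edge with $f_e\neq g_e$ has $c_e=\gamma_e$, and $\hl_e=\gamma_e$ between $f_e$ and $g_e$. Such an edge cannot have a strictly increasing latency. It also follows that the two sums in \eqref{eq:two} are equal, hence zero, and that $C(f)-C(g)=\sum_e\gamma_e(f_e-g_e)=0$.
\end{proof}

\section{Menus of fees yield socially optimal outcomes}

By Theorem~\ref{thm:unique}, it remains to secure the optimal loads with sufficiently high top fees. Intermediate lanes make this possible.

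\begin{lemma}\label{lem:menu}
For every $y\ge0$ and $0\le W\le D(y)$, some menu with highest fee $W$ secures $y$. If $W<D(y)$, the menu can be chosen finite.
\end{lemma}

\begin{proof}
For $W=0$ take $\{0\}$, so assume $W>0$. For $\delta>0$, the set
\[
Z_\delta=\{p\in[0,y]:A(p,y)\le\hl(y)-\delta\}
\]
is compact. On it we have $A(p,y)>\hl(p)$, because equality would make $\hl$ constant on $[p,y]$ and give $A(p,y)=\hl(y)$. Hence there is $\eta(\delta)>0$ with $A(p,y)-\hl(p)\ge\eta(\delta)$ on $Z_\delta$.

If the first inequality in \eqref{eq:secure} fails, then
\[
A(p,y)<\ell(y)+W-\omega=\hl(y)-\bigl(D(y)-W+\omega\bigr).
\]
So \eqref{eq:secure} holds for the fee $\omega$ and all $p$, provided that $\omega^+-\omega\le\eta(\delta)$ for some $\delta$ with $0<\delta\le D(y)-W+\omega$.

If $W<D(y)$, divide $[0,W]$ into finitely many intervals of length at most $\eta(D(y)-W)$, and take their endpoints as fees. If $W=D(y)$, divide each interval $[2^{-j}W,2^{1-j}W]$, $j\ge1$, into finitely many intervals of length at most $\eta(2^{-j}W)$. Take all endpoints together with $0$. The positive fees satisfy \eqref{eq:secure} by the above. The fee $0$ satisfies the second inequality in \eqref{eq:secure} because $0^+=0$.
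\end{proof}

\begin{theorem}\label{thm:main}
Consider an instance with continuous nondecreasing latency functions $\hl_e$ and an optimal flow $f^*$. There are menus under which an equilibrium exists and every equilibrium has cost $C(f^*)$, so that the PoA is $1$. More precisely:
\begin{itemize}
\item[(a)] This is always achieved by countable menus with highest fees $D_e(f^*_e)$.
\item[(b)] In (a), every edge with concave $\hl_e$ can be given the menu $\{0,D_e(f^*_e)\}$.
\item[(c)] It is achieved by finite menus if $\hl_e(f^*_e)>\hl_e(0)$ on every edge with $f^*_e>0$, in particular if all $\hl_e$ are strictly increasing.
\end{itemize}
\end{theorem}

\begin{proof}
(a) By Lemma~\ref{lem:menu}, we can secure $f^*_e$ with highest fee $D_e(f^*_e)$. Then $\gamma_e=\hl_e(f^*_e)$, and $f^*$ is a shortest-path flow for these lengths. Apply Theorem~\ref{thm:unique}.

(b) It suffices to show that $\{0,D(y)\}$ secures $y$ when $\hl$ is concave. For $p\in[0,y]$ and $s\in[0,1]$,
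\[
\hl(y)-\hl\bigl(y-s(y-p)\bigr)\le\hl(sy)-\hl(sp).
\]
This holds because both sides are increments over intervals of length $s(y-p)$, whose right endpoints satisfy $y\ge sy$. Integrating over $s$ gives $\hl(y)-A(p,y)\le\ell(y)-\ell(p)$. Thus $A(p,y)-\ell(p)\ge D(y)$, which is the first inequality in \eqref{eq:secure}.

(c) Call $e$ used if $f^*_e>0$. By assumption, $D_e(f^*_e)>0$ on used edges. Let $\varepsilon\in(0,1]$ be the minimum of $D_e(f^*_e)/\hl_e(f^*_e)$ over these edges. By Lemma~\ref{lem:menu}, on each used edge a finite menu secures $f^*_e$ with highest fee
\[
W_e=D_e(f^*_e)-\varepsilon\,\hl_e(f^*_e)\in[0,D_e(f^*_e)).
\]
Give each unused edge the menu $\{0\}$, which secures the load $0$. Then $\gamma_e\ge(1-\varepsilon)\hl_e(f^*_e)$ on all edges, with equality on used edges. Let $\lambda_i$ be the length of a shortest path of commodity $i$ for $(\hl_e(f^*_e))$. For $(\gamma_e)$, all its paths have length at least $(1-\varepsilon)\lambda_i$, with equality for the paths used by $f^*$. So Theorem~\ref{thm:unique} applies again.
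\end{proof}

The proof of (c) lowers the costs of all used edges by a common factor. The cost of a constant edge cannot be lowered, and this is a real obstruction.

\begin{theorem}\label{thm:finite}
Let a path $e_1e_2$ be parallel to an edge $e_3$, with demand $3$ and
\[
\hl_1(z)=3z^2,\qquad\hl_2(z)=14z,\qquad\hl_3(z)=17 .
\]
For every choice of finite menus, some equilibrium is not optimal.
\end{theorem}

\begin{proof}
Sending $x$ over the path costs $x^3+7x^2+17(3-x)$, so the unique optimum is $x=1$. Fix finite menus, and suppose that all equilibria are optimal.

\emph{Loads as functions of costs.} For $i\in\{1,2\}$ and $c\ge0$, we construct a stable state of $e_i$ with cost $c$. Let its fees be $\omega_1>\dots>\omega_n=0$, and let $p_0=0$. If $c-\omega_j\le\hl_i(p_{j-1})$, put $p_j=p_{j-1}$. Otherwise let $p_j>p_{j-1}$ solve $A(p_{j-1},p_j)=c-\omega_j$. Lane $j$ occupies $[p_{j-1},p_j]$. Used lanes then cost $c$ and empty lanes cost at least $c$. All lanes are empty exactly if $c=0$. So the state is stable and has cost $c$. Its load $X_i(c)=p_n$ satisfies
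\begin{equation}\label{eq:X}
X_i(0)=0,\qquad c\le\hl_i(X_i(c)).
\end{equation}
We have $A(p,q)=p^2+pq+q^2$ on $e_1$ and $A(p,q)=7(p+q)$ on $e_2$. With $a_+=\max\{a,0\}$, this gives
\begin{align}
p_j&=\max\Bigl\{p_{j-1},\ \tfrac12\sqrt{\bigl(4(c-\omega_j)-3p_{j-1}^2\bigr)_+}-\tfrac12p_{j-1}\Bigr\}&&\text{on }e_1,\label{eq:rec1}\\
p_j&=\max\bigl\{p_{j-1},\ (c-\omega_j)/7-p_{j-1}\bigr\}&&\text{on }e_2.\label{eq:rec2}
\end{align}
In particular, $X_1$ and $X_2$ are continuous. From \eqref{eq:rec2} we get
\[
c/7-p_j=\min\{c/7-p_{j-1},\ \omega_j/7+p_{j-1}\}.
\]
By induction, both $p_j$ and $c/7-p_j$ are nondecreasing in $c$ on $e_2$. Hence $X_2$ is Lipschitz with constant $1/7$.

\emph{Equilibria.} Let $\Phi(t)=X_1(3-t)-X_2(14+t)$ for $t\in[-14,3]$. By \eqref{eq:X}, $\Phi(-14)>0>\Phi(3)$, so $\Phi$ has a zero. At any zero, $e_1$ and $e_2$ have the same load $x\le17/7<3$, and their costs add up to $17$. Sending the remaining flow over the regular lane of $e_3$ gives an equilibrium by Observation~\ref{obs}. Thus $x=1$, and \eqref{eq:X} yields $3-t\le3$ and $14+t\le14$. So $t=0$ is the only zero, and
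\begin{equation}\label{eq:neg}
X_1(3)=X_2(14)=1,\qquad\Phi(t)<0\ \text{ for }0<t\le3 .
\end{equation}

\emph{The slope of $X_1$.} For a function $p(c)$ with left derivative $p'$ at $c=3$, put $\zeta(p)=6p(3)p'-1$. Lanes of $e_1$ with fees at least $3$ are empty for $c\le3$. We claim that for each remaining lane $j$, the function $p_j$ is positive and left differentiable at $3$, with $|\zeta(p_j)|\ge2$.

The first remaining lane has $p_j=\sqrt{c-\omega_j}$ for $c\le 3$ close to $3$, so $\zeta(p_j)=2$. Suppose that the claim holds for $p=p_{j-1}$. If $3-\omega_j<3p(3)^2$, then $p_j=p$ near $3$. Otherwise the radicand in \eqref{eq:rec1} is positive at $3$. The second entry $q$ of the maximum is then left differentiable at $3$, and $k=q(3)/p(3)\ge1$. Differentiating $p^2+pq+q^2=c-\omega_j$ gives $(2p+q)p'+(p+2q)q'=1$ at $c=3$, that is,
\[
(2k+1)\,\zeta(q)=-k(k+2)\,\zeta(p)-(k-1)^2 .
\]
Consequently,
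\[
|\zeta(q)|\ge\frac{2k(k+2)-(k-1)^2}{2k+1}=2+\frac{(k-1)(k+3)}{2k+1}\ge2 .
\]
At $3$, the function $p_j=\max\{p,q\}$ has the same value and left derivative as one of $p$ and $q$. This proves the claim, and so $|\zeta(X_1)|\ge2$.

By \eqref{eq:X} and \eqref{eq:neg}, $X_1(c)\ge\sqrt{c/3}$, with equality at $c=3$. The left derivative of $X_1$ at $3$ is therefore at most $1/6$, which means $\zeta(X_1)\le0$. Hence $\zeta(X_1)\le-2$, and the left derivative is at most $-1/6$. For small $t>0$ we obtain $\Phi(t)\ge t/6-t/7-o(t)>0$, contradicting \eqref{eq:neg}.
\end{proof}

\section{The effects of a bounded number of lanes}

An operator can usually offer only a few lanes. For a class $\mathcal L$ of latency functions, let $\PoA_K(\mathcal L)$ be the supremum, over instances with all $\hl_e\in\mathcal L$, of the infimum of the PoA over menus with at most $K$ priority lanes per edge.

For upper bounds we secure a flow that need not be optimal. Its cost is estimated by the usual argument from \cite{roughgarden,correa}.

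\begin{lemma}\label{lem:bound}
Let $\rho\ge1$. Suppose that each edge has a continuous function $W_e$ such that every load $y\ge0$ is secured by a menu with highest fee $W_e(y)$ and at most $K$ priority lanes. Suppose also that $\gamma_e=\ell_e+W_e$ satisfies
\begin{equation}\label{eq:smooth}
F_e(y)\le\rho\,\bigl(F_e(x)+(y-x)\gamma_e(y)\bigr)\qquad\text{for }0\le x\le y .
\end{equation}
Let the flow $g$ minimize $\sum_e\int_0^{g_e}\gamma_e(z)\,dz$. Then the given menus for the loads $g_e$ yield a PoA of at most $\rho$.
\end{lemma}

\begin{proof}
The flow $g$ is a shortest-path flow for $(\gamma_e(g_e))$. By Theorem~\ref{thm:unique}, every equilibrium costs $C(g)$. Inequality \eqref{eq:smooth} also holds for $x>y$, since then $F_e(x)-F_e(y)\ge(x-y)\hl_e(y)\ge(x-y)\gamma_e(y)$. Summing over the edges and using \eqref{eq:vi},
\[
C(g)\le\rho\,C(f^*)+\rho\sum_e(g_e-f^*_e)\gamma_e(g_e)\le\rho\,C(f^*).\qedhere
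\]
\end{proof}

\subsection{One priority lane}

If $p$ out of $y$ units of flow buy priority, then priority saves the latency $A(p,y)-\ell(p)$. As for the queue in \cite{hw}, the relevant fee is the smallest possible saving,
\[
w(y)=\min_{0\le p\le y}\bigl(A(p,y)-\ell(p)\bigr).
\]
We have $w(y)\ge0$, and $p=y$ shows that $w(y)\le D(y)$. Writing $p=sy$ with $s\in[0,1]$ shows that $w$ is continuous.

\begin{theorem}\label{thm:one}
Let $\mathcal L$ be a class of continuous nondecreasing latency functions that contains all nonnegative constants. Then
\[
\PoA_1(\mathcal L)=\sup\ \frac{y\,\ell(y)}{x\,\ell(x)+(y-x)\bigl(\ell(y)+w(y)\bigr)}\,,
\]
where the supremum is over $\hl\in\mathcal L$ and $0\le x\le y$ with $y\ell(y)>0$.
\end{theorem}

\begin{proof}
The menu $\{0,w(y)\}$ secures $y$ by the first inequality in \eqref{eq:secure}. So Lemma~\ref{lem:bound} gives the upper bound.

For the lower bound, fix $\hl$, $x$, and $y$, and put $\gamma=\ell(y)+w(y)\le\hl(y)$. Route a demand $y$ over two parallel edges, one with latency $\hl$ and one with constant latency $\gamma$. The optimum costs at most $x\ell(x)+(y-x)\gamma$. We show that for every fee $\omega\ge0$, the first edge has a stable state with load $y$ and cost at most $\gamma$. By Observation~\ref{obs}, this gives an equilibrium of cost $y\ell(y)$, as required.

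Let $S(p)=A(p,y)-\ell(p)$, and choose $p_0$ with $S(p_0)=w(y)$.
\begin{enumerate}
\item If $\omega\le w(y)$, put all flow in the top lane. Its cost is $\ell(y)+\omega\le\gamma\le\hl(y)$, so the state is stable.
\item If $\omega>w(y)$ and $\omega\ge S(0)$, put all flow in the regular lane. Its cost is $\ell(y)\le\gamma$, and the empty priority lane costs $\omega+\ell(0)\ge\ell(y)$.
\item If $w(y)<\omega<S(0)$, there is $p\in(0,p_0)$ with $S(p)=\omega$. Put flow $p$ in the priority lane. Both lanes then cost $A(p,y)\le A(p_0,y)=\ell(p_0)+w(y)\le\gamma$.\qedhere
\end{enumerate}
\end{proof}

\begin{corollary}
For $\mathcal L$ as in Theorem~\ref{thm:one}, $\PoA_1(\mathcal L)=1$ if and only if $w=D$ for every $\hl\in\mathcal L$. In that case marginal cost fees give a PoA of $1$. A convex $\hl$ has $w(y)=\ell(y)-\ell(0)$, and it satisfies $w=D$ only if it has the form $az+b$.
\end{corollary}

\begin{proof}
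If $w=D$, then $\{0,D(y)\}$ secures $y$, and the proof of Theorem~\ref{thm:main}(a) applies. If $w(y)<D(y)$ for some $y$, then $F'(y)>\ell(y)+w(y)$. The ratio in Theorem~\ref{thm:one} then exceeds $1$ for $x$ slightly below $y$.

For convex $\hl$ we have $\hl(sy+(1-s)p)-\hl(sy)\ge\hl((1-s)p)-\hl(0)$. Integrating over $s\in[0,1]$ gives $A(p,y)-\ell(y)\ge\ell(p)-\ell(0)$, with equality at $p=0$. So $w(y)=\ell(y)-\ell(0)$. The equation $w(y)=D(y)$ now reads $\ell(y)=\frac12(\hl(0)+\hl(y))$, which forces $\hl$ to coincide with its chord on $[0,y]$.
\end{proof}

\subsection{Polynomial latencies}

Let $\mathcal L_d$ be the class of polynomials of degree at most $d\ge1$ with nonnegative coefficients. Note that $\hl\in\mathcal L_d$ if and only if $\ell\in\mathcal L_d$. For this class there is an explicit rule for spacing the fees.

\begin{lemma}\label{lem:poly}
Let $\hl\in\mathcal L_d$, $y\ge0$, and $D=D(y)$. A menu with highest fee $W\le D$ secures $y$ if
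\[
\omega^+-\omega\le\min\{D/d,\ D-W+\omega\}\qquad\text{for all fees }\omega<W .
\]
\end{lemma}

\begin{proof}
If $y=0$, then $W=0$ and there is nothing to prove. Otherwise let $p=sy$ with $s\in[0,1]$, and put
\[
U=D-\bigl(A(p,y)-\ell(p)\bigr),\qquad T=A(p,y)-\hl(p).
\]
We claim that
\begin{equation}\label{eq:key}
T\ge s^d\,U+(1-s^d)\,D/d .
\end{equation}
Both sides are linear in $\ell$ and vanish for constants. After scaling, it suffices to treat $y=1$ and $\ell(z)=z^i$ with $1\le i\le d$. Then $\hl(s)=(i+1)s^i$, $A(s,1)=\sum_{k=0}^is^k$, and $D=i$. Hence $U=\sum_{k=0}^{i-1}(1-s^k)\ge0$ and
\[
T=\sum_{k=0}^{i}(s^k-s^i)=(1-s^i)+\sum_{k=1}^is^k(1-s^{i-k})\ge(1-s^i)+s^iU .
\]
We have $s^i\ge s^d$, and concavity of $u\mapsto u^{i/d}$ gives $1-s^i\ge\frac id(1-s^d)$. This proves \eqref{eq:key}, and so $T\ge\min\{U,D/d\}$.

If the first inequality in \eqref{eq:secure} fails, then $U>D-W+\omega$. Therefore $T\ge\omega^+-\omega$, which is the second inequality.
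\end{proof}

\begin{theorem}\label{thm:poly}
Let $d\ge1$ and $K\ge0$ be integers.
\begin{itemize}
\item[(a)] If $K<d$, then
\[
\PoA_K(\mathcal L_d)=\Bigl(K+1-d\bigl(\tfrac{K+1}{d+1}\bigr)^{1+1/d}\Bigr)^{-1}.
\]
This bound is guaranteed by the fees $\frac jd\,g_e\ell_e'(g_e)$, $j=0,\dots,K$, for a suitable flow $g$.
\item[(b)] If $K\ge d$, then $\PoA_K(\mathcal L_d)\le1+1/(d^2\,4^{K-d+1}-1)$.
\end{itemize}
\end{theorem}

\begin{proof}
\emph{The menus.} Fix $y$ and write $D=D(y)$. We secure $y$ with at most $K$ priority lanes and highest fee $\theta D$, where $\theta$ depends only on $K$ and $d$. If $D=0$, the menu $\{0\}$ does this for any $\theta$, so let $D>0$.

For $K<d$, take the fees $jD/d$ for $j=0,\dots,K$, so that $\theta=K/d$. All gaps equal $D/d$, and $D-W\ge D/d$. So Lemma~\ref{lem:poly} applies.

For $K\ge d$, let $m=K-d+1$ and define
\[
u_j=2^{j-m}D/d\quad(0\le j\le m),\qquad u_j=(j-m+1)D/d\quad(m\le j\le K).
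\]
Take the fees $\omega_j=u_j-u_0$. Since $u_K=D$, we have $\theta=1-2^{-m}/d$ and $D-W+\omega_j=u_j$. The gaps are $u_{j+1}-u_j=\min\{D/d,u_j\}$, so Lemma~\ref{lem:poly} applies again.

\emph{Upper bounds.} We use Lemma~\ref{lem:bound} with $\gamma=\ell+\theta D$. These are the costs perceived by the partially altruistic users of \cite{ck}; we include the calculation for completeness. For $i\ge1$, let
\[
\psi_i=\min_{0\le x\le1}\bigl(x^{i+1}+(1-x)(1+\theta i)\bigr)=1+\theta i-i\Bigl(\frac{1+\theta i}{1+i}\Bigr)^{1+1/i}\in(0,1].
\]
The minimum is attained at $x^i=(1+\theta i)/(1+i)$. Substituting $u=x^i$ gives
\begin{equation}\label{eq:psi}
1-\psi_i=\max_{0<u\le1}u^{1/i}\Bigl[1-u-\theta\,i\,(u^{-1/i}-1)\Bigr].
\end{equation}
For fixed $u$, the factor $u^{1/i}$ is nondecreasing in $i$, while $i(u^{-1/i}-1)$ is nonincreasing with limit $-\ln u$. The bracket is nonnegative at a maximizer. Hence $\psi_i\ge\psi_d$ for $i\le d$.

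By scaling, \eqref{eq:smooth} holds with $\rho=1/\psi_d$ for $\ell(z)=z^i$, $1\le i\le d$. It holds for constants because $\rho\ge1$, and so by linearity it holds on all of $\mathcal L_d$. Thus $\PoA_K(\mathcal L_d)\le1/\psi_d$. For $\theta=K/d$ this is the upper bound in (a). For (b), equation \eqref{eq:psi} gives
\[
1-\psi_d\le\max_{0<u\le1}(1-u+\theta\ln u)=1-\theta+\theta\ln\theta\le(1-\theta)^2=\frac1{d^2\,4^m},
\]
and the stated bound follows.

\emph{Lower bound in (a).} Route one unit over two parallel edges with $\hl_1(z)=(d+1)z^d$ and $\hl_2(z)=K+1$. The optimum costs $\psi_d$, evaluated at $\theta=K/d$. Let $0=\omega_0<\dots<\omega_k$, with $k\le K$, be any menu on the first edge, and put $\omega_{k+1}=\infty$. Let $j$ be the smallest index with $\omega_{j+1}-\omega_j\ge1$. Then $\omega_j\le K$.

Put all flow in lane $j$ of the first edge, where it perceives the cost $\omega_j+1\le K+1$. Lanes with higher fees cost at least $\omega_{j+1}\ge\omega_j+1$. Lanes with lower fees cost at least $\hl_1(1)=d+1$, and all lanes of the second edge cost at least $K+1$. So this is an equilibrium. Its total flow costs $1$, and the PoA is at least $1/\psi_d$.
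\end{proof}

For quadratic latencies, one well-priced lane guarantees a PoA of about $1.097$. By Example~\ref{ex}, marginal cost fees are thus not the best fees for one lane. For $d=4$, the exact values for $K=0,1,2,3$ are approximately $2.151$, $1.374$, $1.126$, and $1.027$.

\section{Conclusion}

Voluntary priority can make every equilibrium optimal for all continuous nondecreasing latencies, provided that enough lanes are offered. In the equilibria that we construct, everybody takes the top lane. The other priority lanes stay empty and serve to rule out the equilibria in which too few users pay.

For $K\ge d\ge2$ we have not determined $\PoA_K(\mathcal L_d)$ exactly. Theorem~\ref{thm:poly} shows that it approaches $1$ at least exponentially fast in $K$, and Theorem~\ref{thm:finite} shows that finite menus cannot always attain a PoA of $1$. Whether the exponential rate is the true one remains open, as does the case of users with different values of time.

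\end{document}
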